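\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\T}{{\scriptscriptstyle\top}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\vY}{\boldsymbol{Y}}
\newcommand{\vW}{\boldsymbol{W}}
\newcommand{\vP}{\boldsymbol{P}}
\newcommand{\vM}{\boldsymbol{M}}
\newcommand{\vG}{\boldsymbol{G}}
\newcommand{\vU}{\boldsymbol{U}}
\newcommand{\vI}{\boldsymbol{I}}
\newcommand{\vSig}{\boldsymbol{\Sigma}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\md}{\mathrm{mid}}
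\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\Normal}{N}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The approximability of least squares without correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how well a linear model can be fit in polynomial time when the pairing of covariates with responses is unknown and the number of covariates is unrestricted.
For every distribution $\mu$ of scalar or vector responses with finite variance, the answer is a function $\Phi_\mu$ defined by a variational problem about Gaussian mixtures.
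First, a randomized algorithm is given that reaches root-mean-square error $\Phi_\mu(\tau)+\epsilon$ whenever error $\tau$ is achievable.
Next, it is shown to be NP-hard to distinguish optimal error at most $\tau+\epsilon$ from optimal error at least $\Phi_\mu(\tau)-\epsilon$, so the algorithm is optimal for every $\mu$ and $\tau$.
Finally, explicit bounds on $\Phi_\mu(0)$ are derived.
They rule out an additive approximation scheme for every non-constant response distribution, including the normal distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider covariates $\vx_1,\dotsc,\vx_n\in\R^d$ and responses $\vy_1,\dotsc,\vy_n\in\R^r$ that come with no indication of which response belongs to which covariate.
A weight matrix $\vW\in\R^{d\times r}$ is then judged by its error under the most favorable permutation $\pi$ of $[n]:=\{1,\dotsc,n\}$:
\begin{equation}
  \err(\vW) \ := \ \min_\pi\Bigl(\frac1n\sum_{i=1}^n\|\vW^\T\vx_{\pi(i)}-\vy_i\|^2\Bigr)^{1/2},
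  \qquad
  \opt \ := \ \min_{\vW}\err(\vW).
  \label{eq:ls}
\end{equation}
For $r=1$, Hsu, Shi, and Sun~\cite{hss} find a $(1+\epsilon)$-approximation in time $(n/\epsilon)^{O(d)}$, and they prove that deciding whether $\opt=0$ is strongly NP-hard when $d$ is unrestricted.
This excludes multiplicative guarantees in high dimension, but it leaves open how good a fit can be found there.
If some linear model explains nearly all of the variance of the responses, can an efficient algorithm explain $99\%$ of it?
Can it explain $1\%$?

We answer this question for every distribution of the responses and every value of $\opt$.
Write $\cW$ for the Wasserstein-2 distance; when an argument is a random vector, its distribution is meant.
Thus $\err(\vW)$ is the $\cW$-distance between the empirical distributions of the predictions $\vW^\T\vx_i$ and of the responses.
All distributions below have finite second moments.

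\begin{definition}
\label{def:phi}
A \emph{mixture} is a pair $(\theta,Z)$, where $\theta$ is a random variable with finitely many values and $Z$ is a random vector in $\R^r$.
Let $m_\theta:=\E[Z\mid\theta]$ and $C_\theta:=\cov(Z\mid\theta)$.
A \emph{surrogate} of the mixture is a random vector $U$ with
\[
  U\mid\theta \ \sim \ \Normal\Bigl(Am_\theta,\ \sum_{k=1}^{r^2}B_kC_\theta B_k^\T\Bigr)
\]
for some matrices $A,B_1,\dotsc,B_{r^2}\in\R^{r\times r}$ that do not depend on $\theta$.
For a distribution $\mu$ on $\R^r$ and $\tau\ge0$, let
\[
  D_\mu(\theta,Z) \ := \ \inf_{\text{surrogates }U}\cW(U,\mu),
  \qquad
  \Phi_\mu(\tau) \ := \ \inf_{\tau'>\tau}\ \sup\bigl\{D_\mu(\theta,Z):\cW(Z,\mu)\le\tau'\bigr\}.
\]
\end{definition}

For scalar responses, the surrogates are the variables $am_\theta+bs_\theta G$, where $s_\theta^2:=C_\theta$ and $G\sim\Normal(0,1)$ is independent of $\theta$.
One should think of $Z$ as the optimal prediction at a random data point, and of $\theta$ as what an efficient algorithm can find out about that point.
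Our results say that the first two moments of $Z$ given $\theta$ can be exploited, and that in the worst case nothing else can.

The function $\Phi_\mu$ does not involve $n$ or $d$.
It is non-decreasing and right-continuous, and the triangle inequality gives
\begin{equation}
  \Phi_\nu(\tau) \ \le \ \Phi_\mu(\tau+\delta)+\delta
  \qquad\text{whenever }\cW(\mu,\nu)\le\delta.
  \label{eq:stable}
\end{equation}

\paragraph{Prior works.}

Unnikrishnan, Haghighatshoar, and Vetterli~\cite{uhv} study uniqueness in the noiseless problem.
Pananjady, Wainwright, and Courtade~\cite{pwc1,pwc2} prove NP-hardness of exact minimization and study statistical limits for scalar and vector responses.
Sharp statistical thresholds for normal covariates are obtained by Lufkin, Wu, and Xu~\cite{lwx} and by Gong, Wu, and Xu~\cite{gwx}.
The reductions in \cite{pwc1,hss} concern exact solvability, and they are consistent with an additive approximation scheme.

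Eliminating $\vW$ from \eqref{eq:ls} leaves the maximization of a positive semidefinite form over rearrangements of the responses.
Such problems are well understood when the histogram of the solution is \emph{not} prescribed.
Over $\{\pm1\}^n$, Nesterov~\cite{nesterov} achieves ratio $2/\pi$, and Bri\"et, Regev, and Saket~\cite{briet}, building on \cite{grsw}, prove that improving on it is NP-hard.
Khot and Naor~\cite{kn} treat general finite sets of values, and Raghavendra~\cite{rag} treats general constraint satisfaction problems, in both cases by reduction from Unique Games.

Prescribing the histogram imposes global cardinality constraints.
Raghavendra and Tan~\cite{rt} handle such constraints by conditioning a semidefinite relaxation (see also \cite{brs}), and our algorithm uses their method.
On the hardness side, the general theorem of Ghoshal and Lee~\cite{gl} for Boolean problems assumes the Small-Set Expansion Hypothesis, and it loses factors that depend on the arity and the cardinality.
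Hardness of finding sparse vectors in a subspace is studied in \cite{bbhksz,hl,bhattiprolu}.
For \emph{random} point clouds, the projections that algorithms can find are studied by Huang, Sellke, and Sun~\cite{huang}.

Our reduction borrows two ideas.
One is the link between fourth moments and rank-one tensors in a subspace~\cite{hm,bbhksz}.
The other is the use of many provers that are checked in pairs~\cite{aim}.
Its analysis relies on the fourth moment theorem~\cite{np,pt}.

\paragraph{Contributions.}

Fix $r$, a distribution $\mu$ on $\R^r$, and $\tau\ge0$.
Consider instances whose responses have empirical distribution close to $\mu$.

\begin{enumerate}[leftmargin=2em]
\item
We give a randomized polynomial-time algorithm that achieves error $\Phi_\mu(\tau)+\epsilon$ when $\opt\le\tau$, for arbitrary covariates in arbitrary dimension (Theorem~\ref{thm:alg} and Corollary~\ref{cor:alg}).
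It works by reducing the number of covariates to $r+r^3$.

\item
We prove that it is NP-hard to distinguish $\opt\le\tau+\epsilon$ from $\opt\ge\Phi_\mu(\tau)-\epsilon$ (Theorem~\ref{thm:hard}).
The reduction starts from ordinary Label Cover and uses no further hypothesis.

\item
We show that $\Phi_\mu(0)>0$ unless $\mu$ is a point mass, and we give explicit bounds for scalar responses (Theorem~\ref{thm:bounds}).
For normal responses that admit a nearly perfect fit, the fraction of variance that can be explained in polynomial time lies between $16/\pi^3\approx0.52$ and a constant that is about $0.91$.
\end{enumerate}

These results concern worst-case covariates.
The exponent in the running time depends on $\mu$, $\tau$, and $\epsilon$, and it is very large.
The threshold is exact but variational; we do not have a closed form for it in the normal case.

\section{Approximation algorithm in arbitrary dimension}
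\label{sec:alg}

Let $\vX\in\R^{n\times d}$ and $\vY\in\R^{n\times r}$ have the covariates and the responses as rows, and let $\vP$ be the orthogonal projection onto the column space of $\vX$.
Then $\opt^2$ is the minimum of $\|(\vI-\vP)\boldsymbol{V}\|_F^2/n$ over all row permutations $\boldsymbol{V}$ of $\vY$.
Until Corollary~\ref{cor:alg}, we assume that the responses take $N$ distinct values, forming a set $\cY$ in the unit ball, and we let $\mu$ be their empirical distribution.

\subsection{Algorithm}

We relax the choice of the rows $V_1,\dotsc,V_n$ of $\boldsymbol{V}$.
Fix $\eta\in(0,1)$ and an integer $L$.
A \emph{pseudo-distribution} specifies a distribution of $V_S=(V_i)_{i\in S}$ on $\cY^S$ for each $S\subseteq[n]$ with $|S|\le L+2$, with consistent marginals.
A \emph{conditioning} is an event $\sigma=\{V_S=v_S\}$ of positive probability with $|S|\le L$.
Given $\sigma$, the pairwise marginals define a mean $\vM^\sigma\in\R^{n\times r}$ and a covariance $\vSig^\sigma\in\R^{nr\times nr}$ for $\boldsymbol{V}$.
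We call the pseudo-distribution \emph{feasible} if, for every conditioning $\sigma$,
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0ex]
\item $\vSig^\sigma\succeq0$, and
\item the average over $i\in[n]$ of the distribution of $V_i$ given $\sigma$ is within $\eta^2$ of $\mu$ in total variation.
\end{enumerate}
With $\vG$ a centered Gaussian $n\times r$ matrix of covariance $\vSig^\sigma$, define
\[
  \cost(\sigma) \ := \ \tfrac1n\,\E\|(\vI-\vP)(\vM^\sigma+\vG)\|_F^2 .
\]
This is linear in the conditional second moments.
So for each $S$, the expectation of $\cost(\sigma)$ over the value of $V_S$ equals the unconditioned cost, which we denote by $\cost(\emptyset)$.

After multiplication by $\Pr(\sigma)$, condition (i) is a linear matrix inequality on the moments of degree at most two, and (ii) is a set of linear inequalities.
Minimizing $\cost(\emptyset)$ is therefore a semidefinite program.
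An optimal permutation gives a feasible point of cost $\opt^2$.
Algorithm~\ref{alg:main} uses a solution of this program to build a few new covariates.

\begin{algorithm}[t]
\renewcommand\algorithmicrequire{\textbf{input}}
\renewcommand\algorithmicensure{\textbf{output}}
\caption{Reduction to constant dimension}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Covariates $\vX$; responses $\vY$ with $N$ distinct rows, each of norm at most one; accuracy $\delta\in(0,1)$.
\ENSURE Weight matrix $\hat\vW$.
\STATE Let $\eta:=\delta/(5\sqrt r)$ and $L:=\lceil200\,rN^4\eta^{-18}\rceil$. If $n\le L/\eta^2$, try all permutations and return an optimal solution.
\STATE Compute a feasible pseudo-distribution with $\cost(\emptyset)$ within $\eta^2$ of the minimum.
\FOR{each conditioning $\sigma$}
\STATE Draw independent centered Gaussian matrices $\vG_1,\dotsc,\vG_{r^2}$ with covariance $\vSig^\sigma$.
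\STATE Let $\vX^\sigma:=\vP\,[\vM^\sigma|\vG_1|\dotsb|\vG_{r^2}]\in\R^{n\times(r+r^3)}$.
\STATE In the norm $\|\cdot\|_F/\sqrt n$, construct an $\eta$-net of the unit ball of $\{\vX^\sigma\vW':\vW'\in\R^{(r+r^3)\times r}\}$.
\ENDFOR
\RETURN the matrix $\hat\vW=\vX^\dag\vU$ of least error, where $\vU$ ranges over all of the nets.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}
\label{thm:alg}
Algorithm~\ref{alg:main} returns $\hat\vW$ with $\E\,\err(\hat\vW)\le\Phi_\mu(\opt+\delta)+\delta$.
\end{theorem}

\begin{remark}
For $r=1$, the matrix $\vX^\sigma$ has two columns, and the net can be replaced by a call to the approximation scheme of \cite{hss} in dimension two.
\end{remark}

We first find a conditioning under which the rows are nearly uncorrelated, by the argument of \cite{brs,rt}.

\begin{lemma}
\label{lem:cond}
Some conditioning $\sigma$ has $\cost(\sigma)\le\opt^2+2\eta^2$ and $\|\vSig^\sigma\|_F^2/n^2\le3r/(\eta^2L)$.
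\end{lemma}

\begin{proof}
For $|S|\le L$, let $v(S):=\frac1n\E\tr\vSig^\sigma\in[0,1]$, where $\sigma$ is given by a random value of $V_S$.
Conditioning further on $V_j$ lowers the variance of a coordinate $V_{i,a}$, on average, by at least $\cov(V_{i,a},V_{j,b}\mid\sigma)^2$ for each $b\in[r]$.
This follows from Cauchy--Schwarz and $\var(V_{j,b}\mid\sigma)\le1$.
Hence, for $|S|<L$,
\[
  v(S)-\frac1n\sum_{j=1}^n v(S\cup\{j\}) \ \ge \ \frac{\E\|\vSig^\sigma\|_F^2}{rn^2}.
\]
Since $v$ cannot drop by more than $1/L$ in each of $L$ consecutive steps, some $S$ has $\E\|\vSig^\sigma\|_F^2/n^2\le r/L$.
For this $S$,
\[
  \E\Bigl[\cost(\sigma)+\frac{\eta^2L}{r}\cdot\frac{\|\vSig^\sigma\|_F^2}{n^2}\Bigr] \ \le \ \opt^2+2\eta^2 \ \le \ 3 .
\]
Both terms are non-negative, so any $\sigma$ at which their sum is at most its mean will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\theta$ be uniform on $[n]$.
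If $Z$ is the optimal prediction at $\vx_\theta$, then the surrogates of $(\theta,Z)$ are predictions of other weight matrices.
So $\opt\le\Phi_\mu(\opt)$, which covers the case $n\le L/\eta^2$.

Otherwise, fix $\sigma$ from Lemma~\ref{lem:cond} and drop the superscripts.
Let $m_i$ be the $i$-th row of $\vP\vM$.
Let $\vSig'$ be the covariance of $\vP\vG$, with $r\times r$ blocks $\Sigma'_{ij}$.
Since $\vP$ is a projection, $\|\vSig'\|_F\le\|\vSig\|_F$.

\emph{The relaxation defines a mixture.}
Given $\theta=i$, draw $V$ from the distribution of $V_i$ given $\sigma$.
The $i$-th row of $\vP(\vM+\vG)$ is an affine function of the $i$-th row of $\vM+\vG$ plus independent Gaussian noise.
Apply the same affine function to $V$, add such noise, and call the result $Z^\circ$.
Given $\theta=i$, the pair $(V,Z^\circ)$ has the same first two moments as this pair of rows.
So $Z^\circ$ has conditional mean $m_i$ and conditional covariance $\Sigma'_{ii}$, and $\E\|V-Z^\circ\|^2=\cost(\sigma)$.
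Also, $\cW(V,\mu)\le2\eta$ by (ii).

Let $Q$ be the projection onto the eigenspaces of $\E\Sigma'_{\theta\theta}$ with eigenvalue at least $\eta^2$, and let $Z:=m_\theta+Q(Z^\circ-m_\theta)$.
Then $\E\|Z-Z^\circ\|^2\le r\eta^2$, so
\[
  \cW(Z,\mu) \ \le \ \opt+(\sqrt2+2+\sqrt r)\,\eta \ \le \ \opt+\delta .
\]
By Definition~\ref{def:phi}, and because zero is a surrogate, $(\theta,Z)$ has a surrogate $U$ with
\[
  \cW(U,\mu) \ \le \ \min\{1,\ \Phi_\mu(\opt+\delta)+\eta\}.
\]
Let $A,B_1,\dotsc,B_{r^2}$ be its matrices.
We may assume $B_k=B_kQ$, and then $\eta^2\sum_k\|B_k\|_F^2\le\E\|U\|^2\le4$.

\emph{The surrogate is realized by the new covariates.}
Let $g_{k,i}$ be the $i$-th row of $\vP\vG_k$, and let
\[
  u_i \ := \ Am_i+\sum_kB_kg_{k,i}.
\]
These are the predictions of a linear model on $\vX^\sigma$, and $u_\theta$ has the distribution of $U$.
For the analysis, add independent $\Normal(0,\eta^2I_r)$ noise to each $u_i$ to get $u_i'$.
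Since $u'_\theta$ has a density, there is an optimal transport map $\psi\colon\R^r\to\cY$ from its distribution to $\mu$.
Let $\tilde\mu$ be the empirical distribution of $\psi(u'_1),\dotsc,\psi(u'_n)$, so that $\E\tilde\mu=\mu$.

For $i\ne j$, the matrix $\cov(u'_i,u'_j)=\sum_kB_k\Sigma'_{ij}B_k^\T$ has operator norm at most $4\eta^{-2}\|\Sigma'_{ij}\|_F$.
Moreover, $\sum_{i,j}\|\Sigma'_{ij}\|_F\le n\|\vSig\|_F$.
By Gebelein's inequality (Lemma~\ref{lem:gebelein} in Appendix~\ref{sec:prob}), Lemma~\ref{lem:cond}, and the choice of $L$, every $y\in\cY$ satisfies
\[
  \var\tilde\mu(y) \ \le \ \frac14\Bigl(\frac1n+\frac{4\|\vSig\|_F}{\eta^4n}\Bigr) \ \le \ \frac{\eta^4}{4N^2}.
\]
Hence $\E\,\cW(\tilde\mu,\mu)^2\le2\sum_y\E|\tilde\mu(y)-\mu(y)|\le\eta^2$.

Now apply the triangle inequality along the empirical distributions of $(u_i)$, $(u'_i)$, and $(\psi(u'_i))$.
The expected error of the predictions $(u_i)$ is at most
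\[
  \sqrt r\,\eta+\cW(u'_\theta,\mu)+\eta \ \le \ \cW(U,\mu)+2\sqrt r\,\eta+\eta .
\]
The best predictions from $\vX^\sigma$ are a projection of a row permutation of $\vY$, so they lie in the ball covered by the net.
Passing to the net costs at most $\eta$.
The total is at most $\Phi_\mu(\opt+\delta)+5\sqrt r\,\eta$.
\end{proof}

\paragraph{Running time.}

The semidefinite program has size $(nN)^{O(L)}$.
Since $n>L/\eta^2$, independent draws from $\mu$ give a feasible point, and all pseudo-distributions within $n^{-O(L)}$ of it are feasible.
So the ellipsoid method~\cite{gls} finds an exactly feasible point of nearly minimum cost.
Each net has at most $(3/\eta)^{r^2+r^4}$ points, and evaluating $\err$ is an assignment problem.
The running time is polynomial in the input size for fixed $r$, $N$, and $\delta$.

\medskip

General responses are handled by rounding them first.

\begin{corollary}
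\label{cor:alg}
Fix any distribution $\mu$ on $\R^r$, $\tau\ge0$, and $\epsilon>0$.
There are $\delta>0$ and a randomized polynomial-time algorithm with the following property.
If the empirical distribution of the responses is within $\delta$ of $\mu$ in $\cW$, and $\opt\le\tau+\delta$, then the algorithm returns $\hat\vW$ with $\E\,\err(\hat\vW)\le\Phi_\mu(\tau)+\epsilon$.
\end{corollary}

\begin{proof}
Choose a finite set $\cY$ with $\E\operatorname{dist}(Y,\cY)^2\le\delta^2$ for $Y\sim\mu$.
Rounding the responses to $\cY$ moves them by at most $2\delta$ in root mean square.
Apply Theorem~\ref{thm:alg} to the rounded instance, rescaling the responses and the accuracy together.
By \eqref{eq:stable}, the expected error on the original instance is at most $\Phi_\mu(\tau+7\delta)+6\delta$.
By right-continuity, this is at most $\Phi_\mu(\tau)+\epsilon$ for small $\delta$.
\end{proof}

\section{Matching NP-hardness}
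\label{sec:hard}

\begin{theorem}
\label{thm:hard}
Fix any distribution $\mu$ on $\R^r$, $\tau\ge0$, and $\epsilon>0$ such that $\tau+\epsilon<\Phi_\mu(\tau)-\epsilon$.
Given a rational instance whose responses have empirical distribution within $\epsilon$ of $\mu$ in $\cW$, it is NP-hard to distinguish between
\[
  \opt \ \le \ \tau+\epsilon \qquad\text{and}\qquad \opt \ \ge \ \Phi_\mu(\tau)-\epsilon .
\]
\end{theorem}

Repetition turns a guarantee in expectation into one that holds with high probability, at an arbitrarily small loss.
So whenever $\Phi_\mu(\tau)>\tau$, the value $\Phi_\mu(\tau)$ in Corollary~\ref{cor:alg} cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The proof has two parts.
First, the predictions in our instance are polynomials in Gaussian variables, with coefficients indexed by questions and answers in a game.
Such a polynomial is nearly normal unless its coefficient tensor has a heavy low-rank component, and such a component yields a good strategy for the game.

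Second, a weight matrix could put more variance on some questions than on others.
This would produce scale mixtures of normals, which may fit $\mu$ much better than any surrogate.
To prevent it, we average over many players, and we choose the number of players at random from a rapidly increasing sequence.
Small weights then average out, and large weights are seen too rarely to help.
A weight is in the intermediate range for only one choice of the number of players.

\subsection{Reduction}

Rescale so that $\E\|Y\|^2=1$ for $Y\sim\mu$.
Fix a mixture $(\theta,Z)$ with
\[
  \cW(Z,\mu) \ \le \ \tau+\epsilon/2,
  \qquad
  D \ := \ D_\mu(\theta,Z) \ \ge \ \Phi_\mu(\tau)-\epsilon/2 .
\]
The matrix $\bar C:=\E C_\theta$ is non-zero, as otherwise $Z$ would be its own surrogate and $D\le\tau+\epsilon/2$.
Let $\lambda$ be its least positive eigenvalue.
Fix $\eta\in(0,1/3)$ with $6\eta+\sqrt{14\eta}\le\epsilon/2$.

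\paragraph{Gaussian polynomials.}

The next lemma, proved in Appendix~\ref{sec:gadget}, represents $Z$ by a polynomial.
It matters that there is no linear term, and that the coefficients $e_k$ are the same for all values of $\theta$.

\begin{lemma}
\label{lem:gadget}
There are integers $M$ and $T_0\ge K\ge2$, a set $\cK\subseteq\{2,\dotsc,K\}$, numbers $e_k>0$, and symmetric $k$-linear maps $H_{\theta,k}\colon(\R^M)^k\to\R^r$ for $k\in\cK$, with the following properties.
Let $g_1,g_2,\dotsc$ be i.i.d.\ $\Normal(0,I_M)$ and independent of $\theta$.
\begin{enumerate}[leftmargin=2em,itemsep=0ex]
\item Given $\theta$, the vector $H_{\theta,k}(g_1,\dotsc,g_k)$ has covariance $C_\theta$.
\item For every $T\ge T_0$, we have $\cW(Z_T,Z)\le\eta$, where
\[
  Z_T \ := \ m_\theta+\sum_{k\in\cK}\sqrt{e_k}\,\binom Tk^{-1/2}\sum_{S\subseteq[T],\,|S|=k}H_{\theta,k}\bigl((g_t)_{t\in S}\bigr).
\]
\end{enumerate}
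\end{lemma}

\paragraph{Scales.}

Let $J:=\lceil\eta^{-2}\rceil$.
Choose $p_0>0$ such that $\E[\|Y\|^2\mathbf 1_{\cE}]\le\eta^2$ whenever $Y\sim\mu$ and $\Pr(\cE)\le p_0$.
Let $c$ be the constant in \eqref{eq:lo} below; it depends only on $r$, $K$, $\eta$, and the mixture.
Set $\Lambda_1:=1$, and choose $T_1,\Lambda_2,T_2,\dotsc,T_J,\Lambda_{J+1}$, and finally $\gamma>0$, in this order.
We require that both sequences increase, that the $T_j$ are integers with $T_1\ge T_0$, and that
\begin{equation}
  c\,\Lambda_j\bigl(T_j^{-1/2}+\gamma^{1/4}\bigr) \ \le \ \eta^2,
  \qquad
  \frac{4\,T_j^K}{\lambda\,\Lambda_{j+1}} \ \le \ p_0,
  \qquad j\in[J].
  \label{eq:scales}
\end{equation}
Put $T:=T_J$.

\paragraph{The game.}

A Label Cover instance is a bipartite graph with a constraint $R_{uv}\subseteq\cA\times\cA$ on each edge, where $\cA$ is a finite alphabet.
We write $R_{vu}$ for the transpose of $R_{uv}$.
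The value of the instance is the largest fraction of constraints satisfied by a labeling of the vertices.
By the PCP theorem and parallel repetition~\cite{almss,as,raz}, there is an alphabet $\cA$, depending only on $\gamma$, for which it is NP-hard to distinguish value $1$ from value at most $\gamma$.

We use $T$ players.
Independently for each unordered pair $\{t,t'\}\subseteq[T]$, draw a uniformly random edge with a uniformly random orientation, and call it $(q_{tt'},q_{t't})$.
The \emph{question} to player $t$ is $q_t:=(q_{tt'})_{t'\ne t}$.
An \emph{answer} of player $t$ is a tuple $\ell_t=(\ell_{tt'})_{t'\ne t}$ of labels.

A \emph{configuration} is a triple $(S,q_S,\ell_S)$ consisting of a set $S\subseteq[T]$ with $|S|\in\cK$, possible questions to the players in $S$, and answers for them, such that
\[
  (\ell_{tt'},\ell_{t't}) \ \in \ R_{q_{tt'}q_{t't}}
  \qquad\text{for all distinct }t,t'\in S.
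\]
There are polynomially many configurations.
Permutations of the players act on configurations, and they preserve the distribution of $q=(q_t)_{t\in[T]}$.

\paragraph{The covariates.}

We first describe a random covariate vector $x$, and discretize it at the end.
Independently draw $\theta$, the questions $q$, a uniform $j\in[J]$, and a vector $g_{t,\ell}\sim\Normal(0,I_M)$ for every player $t$ and every answer $\ell$ of that player.
Let
\[
  \xi_{S,\ell_S} \ := \ \ind{S\subseteq[T_j]}\binom{T_j}{|S|}^{-1/2}H_{\theta,|S|}\bigl((g_{t,\ell_t})_{t\in S}\bigr) \ \in \ \R^r .
\]
The vector $x$ consists of blocks in $\R^r$.
One block is $m_\theta$.
Each orbit of configurations contributes one more block, namely the sum of $\xi_{S,\ell_S}$ over all $(S,\ell_S)$ for which $(S,q_S,\ell_S)$ lies in that orbit.
So the predictions $\vW^\T x$ are exactly the random vectors
\begin{equation}
  f \ = \ Am_\theta+\sum_{S,\ell_S}B(S,q_S,\ell_S)\,\xi_{S,\ell_S},
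  \label{eq:pred}
\end{equation}
where $A\in\R^{r\times r}$, and $B$ is an $\R^{r\times r}$-valued function that vanishes outside the set of configurations and is invariant under permutations of the players.

\subsection{Analysis}

\begin{lemma}
\label{lem:yes}
If the Label Cover instance has value $1$, then some prediction $f$ has $\cW(f,Z)\le\eta$.
\end{lemma}

\begin{proof}
Fix a labeling that satisfies all constraints, and take $A:=I_r$.
Let $B(S,q_S,\ell_S):=\sqrt{e_{|S|}}\,I_r$ if all players in $S$ answer according to the labeling, and let it be zero otherwise.
Given $j$ and $q$, the prediction $f$ has the distribution of $Z_{T_j}$.
The claim follows from Lemma~\ref{lem:gadget} and the convexity of $\cW^2$.
\end{proof}

From now on, suppose that the value is at most $\gamma$.
For a symmetric tensor $h$ of order $k$ and $1\le p<k$, flatten $h$ into a matrix $F$ whose rows are indexed by the first $p$ modes, and let $\|h\|_{(p)}:=(\tr(FF^\T)^2)^{1/4}$.
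This is the Schatten $4$-norm of $F$.
It is at most the Frobenius norm, and it is multiplicative under Kronecker products.

\begin{lemma}
\label{lem:cycle}
Let $w$ be a real function on configurations with $\sum_{\ell_S}w(S,q_S,\ell_S)^2\le\Lambda$ for all $(S,q_S)$.
Fix $j\in[J]$ and $k\in\cK$.
Let $w_q$ be the tensor of order $k$, indexed by pairs $(t,\ell_t)$ with $t\in[T_j]$, whose entry at $((t_1,\ell_{t_1}),\dotsc,(t_k,\ell_{t_k}))$ is $w(S,q_S,\ell_S)$ for $S=\{t_1,\dotsc,t_k\}$.
The entry is zero if a player repeats or if this triple is not a configuration.
Then for $1\le p<k$,
\[
  \E\|w_q\|_{(p)}^4 \ \le \ \Lambda^2T_j^{2k}\Bigl(\frac{2k^2}{T_j}+\sqrt\gamma\Bigr).
\]
\end{lemma}

\begin{proof}
The flattening consists of blocks $F_{PQ}$, indexed by tuples of players $P\in[T_j]^p$ and $Q\in[T_j]^{k-p}$.
The block $F_{PQ}$ depends only on the questions to players in $P$ and $Q$, and $\|F_{PQ}\|_F^2\le\Lambda$.
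We have
\[
  \|w_q\|_{(p)}^4 \ = \ \sum_{P,P',Q,Q'}\bigl\langle F_{PQ},\ F_{PQ'}F_{P'Q'}^\T F_{P'Q}\bigr\rangle .
\]
Each of the $T_j^{2k}$ terms is at most $\Lambda^2$ in absolute value.
A player repeats in at most a $2k^2/T_j$ fraction of them.

Consider a term with $2k$ distinct players, and pick $t\in P$ and $t'\in Q$.
For answers $\ell_P$ and $\ell_Q$, define
\[
  \pi_1(\ell_P) \ := \ \Lambda^{-1}\|\text{row $\ell_P$ of }F_{PQ'}\|^2,
  \qquad
  \pi_2(\ell_Q) \ := \ \Lambda^{-1}\|\text{column $\ell_Q$ of }F_{P'Q}\|^2 .
\]
Each of $\pi_1$ and $\pi_2$ has total mass at most one.
The $(\ell_P,\ell_Q)$ entry of $F_{PQ'}F_{P'Q'}^\T F_{P'Q}$ has square at most $\Lambda^3\pi_1(\ell_P)\pi_2(\ell_Q)$.
The same entry of $F_{PQ}$ vanishes unless the constraint between $t$ and $t'$ is satisfied.
By Cauchy--Schwarz, the square of the term is at most
\[
  \Lambda^4\sum_{\ell_P,\ell_Q}\pi_1(\ell_P)\,\pi_2(\ell_Q)\,\ind{(\ell_{tt'},\ell_{t't})\in R_{q_{tt'}q_{t't}}}.
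\]
Condition on the oriented edges of all pairs other than $\{t,t'\}$, and on the side of the graph that contains $q_{tt'}$.
Since $t'\notin P\cup Q'$, the measure $\pi_1$ is now a function of $q_{tt'}$ alone.
Since $t\notin P'\cup Q$, the measure $\pi_2$ is a function of $q_{t't}$ alone.
Sampling $\ell_{tt'}$ from $\pi_1$ and $\ell_{t't}$ from $\pi_2$ thus defines a random partial labeling of the two sides of the graph.
So the sum has expectation at most $\gamma$, and the term has expectation at most $\Lambda^2\sqrt\gamma$.
\end{proof}

\begin{lemma}
\label{lem:no}
If the Label Cover instance has value at most $\gamma$, then every prediction $f$ has $\cW(f,\mu)^2\ge D^2-14\eta$.
\end{lemma}

\begin{proof}
We may assume $\E\|f\|^2\le4$, since otherwise $\cW(f,\mu)>1\ge D$.
Let $Y\sim\mu$ be coupled with $(\theta,j,q,g)$ in any way.
We construct a surrogate $U$ with
\begin{equation}
  \E\|U\|^2 \ = \ \E\|f\|^2
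  \qquad\text{and}\qquad
  \E\langle f-U,Y\rangle \ \le \ 7\eta .
  \label{eq:goal}
\end{equation}
This suffices, because then $\E\|f-Y\|^2\ge\E\|U-Y\|^2-14\eta\ge D^2-14\eta$.

\emph{Second moments.}
Write $f$ as in \eqref{eq:pred}, and define the positive semidefinite $r^2\times r^2$ matrices
\[
  \Psi_S \ := \ \sum_{\ell_S}\vect B(S,q_S,\ell_S)\,\vect B(S,q_S,\ell_S)^\T,
  \qquad
  \Psi \ := \ \sum_{k\in\cK}\E\Psi_{[k]} .
\]
By the invariance of $B$, the distribution of $\Psi_S$ depends only on $|S|$.
For a symmetric $r^2\times r^2$ matrix $\Xi$, define $\Xi[C]$ by linearity in $\Xi$ from the rule $(\vect B\,\vect B^\T)[C]:=BCB^\T$.
An eigendecomposition of $\Psi$ has at most $r^2$ terms.
Hence any random vector whose distribution given $\theta$ is $\Normal(Am_\theta,\Psi[C_\theta])$ is a surrogate.

Given $(\theta,j,q)$, the vectors $\xi_{S,\ell_S}$ are centered and uncorrelated, because they are multilinear in different sets of the $g_{t,\ell}$.
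Lemma~\ref{lem:gadget} therefore gives
\begin{equation}
  \E\|f\|^2 \ = \ \E\|Am_\theta\|^2+\tr\Psi[\bar C].
  \label{eq:energy}
\end{equation}
Every $\xi_{S,\ell_S}$ lies in the range of $\bar C$, so we may assume that all values of $B$ vanish on the kernel of $\bar C$.
Then $\tr\Psi\le4/\lambda$.

Split $f=Am_\theta+f^{\lo}+f^{\md}+f^{\hi}$ by assigning the terms of each set $S$ according to whether
\[
  \tr\Psi_S\le\Lambda_j,
  \qquad
  \Lambda_j<\tr\Psi_S\le\Lambda_{j+1},
  \qquad\text{or}\qquad
  \tr\Psi_S>\Lambda_{j+1}.
\]
The parts are orthogonal, so each has second moment at most $4$.

\emph{Intermediate weights.}
The intervals $(\Lambda_j,\Lambda_{j+1}]$ are disjoint, so
\[
  \E\|f^{\md}\|^2
  \ = \ \frac1J\sum_{j=1}^J\sum_{k\in\cK}\E\Bigl[\tr\bigl(\Psi_{[k]}[\bar C]\bigr)\,\ind{\Lambda_j<\tr\Psi_{[k]}\le\Lambda_{j+1}}\Bigr]
  \ \le \ \frac{\tr\Psi[\bar C]}{J} \ \le \ 4\eta^2 .
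\]
Thus $\E\langle f^{\md},Y\rangle\le2\eta$.

\emph{Large weights.}
Let $\cE$ be the event that $\tr\Psi_S>\Lambda_{j+1}$ for some $S\subseteq[T_j]$.
By Markov's inequality, a union bound, and \eqref{eq:scales}, we have $\Pr(\cE\mid j)\le T_j^K\tr\Psi/\Lambda_{j+1}\le p_0$.
Since $f^{\hi}$ vanishes outside $\cE$, Cauchy--Schwarz gives $\E\langle f^{\hi},Y\rangle\le2\eta$.

\emph{Small weights.}
Here $O(\cdot)$ hides factors that depend only on $r$, $K$, $\eta$, and the mixture.
Given $(\theta,j,q)$, the covariance of $f^{\lo}$ is $\Xi_j[C_\theta]$, where
\[
  \Xi_j \ := \ \sum_{k\in\cK}\binom{T_j}{k}^{-1}\sum_{S\subseteq[T_j],\,|S|=k}\Psi_S\,\ind{\tr\Psi_S\le\Lambda_j}.
\]
Its mean $\bar\Xi_j$ over $q$ satisfies $0\preceq\bar\Xi_j\preceq\Psi$.
The summand for $S$ has entries bounded by $\Lambda_j$, and it depends only on the edges of pairs that meet $S$.
A given pair meets at most a $2k/T_j$ fraction of the sets $S$.
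By Lemma~\ref{lem:drop} (in Appendix~\ref{sec:prob}),
\begin{equation}
  \E_q\|\Xi_j-\bar\Xi_j\|_F \ = \ O\bigl(\Lambda_jT_j^{-1/2}\bigr).
  \label{eq:var}
\end{equation}

Next, fix $a\in[r]$ and $k\in\cK$.
As a polynomial in the entries of the $g_{t,\ell}$, the degree-$k$ part of the $a$-th coordinate of $f^{\lo}$ has symmetric coefficient tensor
\[
  h \ = \ \frac1{k!}\binom{T_j}{k}^{-1/2}\sum_{b=1}^r w^{ab}_q\otimes H^b_{\theta,k}.
\]
Here $w^{ab}$ is the $(a,b)$ entry of $B(S,q_S,\ell_S)\ind{\tr\Psi_S\le\Lambda_j}$, the tensor $H^b_{\theta,k}$ is the $b$-th coordinate of $H_{\theta,k}$, and $\otimes$ is the Kronecker product in each mode.
The indicator depends only on $(S,q_S)$, so Lemma~\ref{lem:cycle} applies to $w^{ab}$ with $\Lambda=\Lambda_j$.
Also $\|H^b_{\theta,k}\|_F^2=(C_\theta)_{bb}$.
Hence, for $1\le p<k$,
\begin{equation}
  \E_q\|h\|_{(p)}^2 \ = \ O\bigl(\Lambda_j(T_j^{-1/2}+\gamma^{1/4})\bigr).
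  \label{eq:contr}
\end{equation}

Given $(\theta,j,q)$, Lemma~\ref{lem:clt} compares $f^{\lo}$ with $\Normal(0,\Xi_j[C_\theta])$, and Lemma~\ref{lem:ps} compares the latter with $\Normal(0,\bar\Xi_j[C_\theta])$.
So there is a vector $G^{\lo}$, with distribution $\Normal(0,\bar\Xi_j[C_\theta])$ given $(\theta,j,q)$, such that by \eqref{eq:var} and \eqref{eq:contr},
\begin{equation}
  \E\|f^{\lo}-G^{\lo}\|^2 \ \le \ 2\eta^2\,\E\|f^{\lo}\|^2+c\max_{j\in[J]}\Lambda_j\bigl(T_j^{-1/2}+\gamma^{1/4}\bigr)
  \label{eq:lo}
\end{equation}
for a constant $c=O(1)$.
In particular, $c$ does not depend on the scales or on the alphabet.
By \eqref{eq:scales}, the right-hand side is at most $9\eta^2$.
Thus $\E\langle f^{\lo}-G^{\lo},Y\rangle\le3\eta$.

\emph{The surrogate.}
Conditionally on all variables so far, including $Y$, draw $G^+\sim\Normal(0,(\Psi-\bar\Xi_j)[C_\theta])$.
Then $\E\langle G^+,Y\rangle=0$.
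Let $U:=Am_\theta+G^{\lo}+G^+$.
Given $\theta$, it has distribution $\Normal(Am_\theta,\Psi[C_\theta])$, so it is a surrogate.
The equality in \eqref{eq:goal} follows from \eqref{eq:energy}, and the inequality is the sum of the three bounds above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It remains to replace $x$ by a finite rational data set.
Keep only a maximal linearly independent set of coordinates of $m_\theta$, viewed as functions of $\theta$.
In the other blocks, keep only the coordinates that index a fixed maximal non-singular principal submatrix of $\bar C$.
This does not change the set of predictions.

Let $z$ list the retained coordinates of $m_\theta$ and of all the $\xi_{S,\ell_S}$.
This random vector is independent of $q$, and its distribution does not depend on the graph or the constraints.
The matrix $\E zz^\T$ is block diagonal and non-singular.
Moreover, $x=L_qz$ for a $0/1$ matrix $L_q$ that is computable in polynomial time.

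Uniform distributions on finite multisets of rational points are dense under $\cW$.
As $\E zz^\T$ is non-singular, we can couple $z$ with a vector $\tilde z$ having such a distribution, independently of $q$, so that $\E\langle v,z-\tilde z\rangle^2\le\eta^2\,\E\langle v,z\rangle^2$ for all $v$.
As covariates, take $L_q\tilde z$ for every outcome of $q$ and every point $\tilde z$ of the multiset.
As responses, take a fixed rational multiset within $\eta$ of $\mu$.
Replicate both lists to a common length.
This instance has polynomial size.

For any weight matrix, the old and new predictions satisfy $\E\|f-\tilde f\|^2\le\eta^2\,\E\|f\|^2$.
In either instance, a weight matrix that is at least as good as zero has $\E\|f\|^2\le16$.
Hence $\opt$ is within $5\eta$ of $\inf_f\cW(f,\mu)$.
If the Label Cover instance has value $1$, then Lemma~\ref{lem:yes} gives $\opt\le\tau+\epsilon/2+6\eta\le\tau+\epsilon$.
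If it has value at most $\gamma$, then Lemma~\ref{lem:no} gives $\opt\ge D-\sqrt{14\eta}-5\eta\ge\Phi_\mu(\tau)-\epsilon$.
\end{proof}

\section{Bounds on the threshold for nearly perfect fits}
\label{sec:bounds}

We now take $\tau=0$.
For a distribution $\mu$ on $\R$ with mean zero and variance one, let
\[
  \alpha(\mu) \ := \ 1-\Phi_\mu(0)^2 .
\]
By Corollary~\ref{cor:alg} and Theorem~\ref{thm:hard}, this is the fraction of variance that can be explained in polynomial time when a nearly perfect fit exists.
Let $\rho(U)$ be the maximum of $\E[UY]$ over all couplings of $U$ with $Y\sim\mu$.

\begin{theorem}
\label{thm:bounds}
For every distribution $\mu$ on $\R^r$ that is not a point mass, $\Phi_\mu(0)>0$.

Now let $r=1$, and let $\mu$ have mean zero and variance one.
Let $Y\sim\mu$ and $G\sim\Normal(0,1)$ be independent, and put $\kappa:=\E|Y|$.
\begin{enumerate}[leftmargin=2em,itemsep=0ex]
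\item $\kappa^4/13\le\alpha(\mu)\le\rho(G)^2\le\kappa^2\bigl(1+2\sqrt{\ln(1/\kappa)}\bigr)^2$.
\item If $\mu$ is symmetric, then $\alpha(\mu)\le\rho(YG)^2$.
\item If $\mu=\Normal(0,1)$, then $16/\pi^3\le\alpha(\mu)\le\rho(YG)^2<1$.
\end{enumerate}
\end{theorem}

By the first item, a constant fraction of the variance can be explained exactly when the mean absolute deviation of the responses is comparable to their standard deviation.
The bound $\rho(G)^2$ comes from a constant $\theta$.
For uniform signs it equals $2/\pi$, the constant of \cite{nesterov,briet}.
For normal responses it equals one, so in that case the hardness is due entirely to non-constant $\theta$.
Numerical integration gives $\rho(YG)^2\approx0.91$ in the normal case.
The proof of Theorem~\ref{thm:bounds} is in Appendix~\ref{sec:bounds-proof}.

\begin{thebibliography}{99}
\small
\bibitem{aim} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014.
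\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J.\ ACM}, 45(3), 1998.
\bibitem{as} S.~Arora and S.~Safra. Probabilistic checking of proofs: a new characterization of NP. \emph{J.\ ACM}, 45(1), 1998.
\bibitem{bbhksz} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{STOC}, 2012.
\bibitem{brs} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.
\bibitem{bhattiprolu} V.~Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.
\bibitem{briet} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13, 2017.
\bibitem{gl} S.~Ghoshal and E.~Lee. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. arXiv:2308.09667, 2023.
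\bibitem{gwx} S.~Gong, Y.~Wu, and J.~Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{grsw} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans.\ Algorithms}, 12(1), 2016.
\bibitem{hm} A.~Harrow and A.~Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. \emph{J.\ ACM}, 60(1), 2013.
\bibitem{hl} S.~Hopkins and J.~Li. How hard is robust mean estimation? In \emph{COLT}, 2019.
\bibitem{hss} D.~Hsu, K.~Shi, and X.~Sun. Linear regression without correspondence. In \emph{NIPS}, 2017. arXiv:1705.07048.
\bibitem{huang} B.~Huang, M.~Sellke, and N.~Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.
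\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{kn} S.~Khot and A.~Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. \emph{Random Structures \& Algorithms}, 42(3), 2013.
\bibitem{lwx} L.~Lufkin, Y.~Wu, and J.~Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693, 2024.
\bibitem{mb} M.~Madiman and A.~Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans.\ Inform.\ Theory}, 53(7), 2007.
\bibitem{nesterov} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim.\ Methods Softw.}, 9, 1998.
\bibitem{npbook} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{np} D.~Nualart and G.~Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann.\ Probab.}, 33(1), 2005.
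\bibitem{pwc1} A.~Pananjady, M.~Wainwright, and T.~Courtade. Linear regression with an unknown permutation: Statistical and computational limits. arXiv:1608.02902, 2016.
\bibitem{pwc2} A.~Pananjady, M.~Wainwright, and T.~Courtade. Denoising linear models with permuted data. arXiv:1704.07461, 2017.
\bibitem{pt} G.~Peccati and C.~Tudor. Gaussian limits for vector-valued multiple stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XXXVIII}, 2005.
\bibitem{ps} R.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm.\ Math.\ Phys.}, 16, 1970.
\bibitem{rag} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.
\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J.\ Comput.}, 27(3), 1998.
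\bibitem{uhv} J.~Unnikrishnan, S.~Haghighatshoar, and M.~Vetterli. Unlabeled sensing with random linear measurements. arXiv:1512.00115, 2015.
\end{thebibliography}

\appendix

\section{Representing a mixture by Gaussian polynomials}
\label{sec:gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
For $M$ large enough, there are maps $\phi_\theta\colon[M]\to\R^r$ with the following property.
For uniform $i\in[M]$, the vector $\phi_\theta(i)$ has mean zero, covariance exactly $C_\theta$, and distribution within $\eta/2$ of that of $Z-m_\theta$ given $\theta$.
To get them, approximate this distribution by $M$ points in the range of $C_\theta$, and correct the first two moments by an affine map of that range.
The correction tends to the identity as the approximation improves.

For $z\sim\Normal(0,I_M)$, let $\chi_i(z)$ be the indicator that $|z_i|$ is the largest of $|z_1|,\dotsc,|z_M|$, and let $\chi_{i,k}$ be its Hermite component of degree $k$.
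Define
\[
  e_k \ := \ \frac M2\,\E(\chi_{1,k}-\chi_{2,k})^2 .
\]
Then $\sum_ke_k=1$.
Also $e_0=e_1=0$, because the $\chi_i$ are even functions with equal means.
By symmetry, $\E[\chi_{i,k}\chi_{i',k}]$ has one value for all $i\ne i'$, and its value for $i=i'$ is larger by $e_k/M$.

Let $F_\theta(z):=\sum_i\phi_\theta(i)\chi_i(z)$, which has the distribution of $\phi_\theta(i)$.
Since $\sum_i\phi_\theta(i)=0$, its component $F_{\theta,k}$ of degree $k$ has covariance
\[
  \frac{e_k}{M}\sum_{i=1}^M\phi_\theta(i)\phi_\theta(i)^\T \ = \ e_kC_\theta .
\]
Choose $K\ge2$ with $\tr(\bar C)\sum_{k>K}e_k\le(\eta/4)^2$, and let $\cK:=\{k\le K:e_k>0\}$.
For $k\in\cK$, write
\[
  F_{\theta,k}(z) \ = \ \sqrt{e_k/k!}\ {:}H_{\theta,k}(z,\dotsc,z){:}
\]
with $H_{\theta,k}$ symmetric and $k$-linear.
The colons denote the Wick product, that is, the projection onto Hermite degree $k$.
By the Wiener--It\^o isometry, ${:}H_{\theta,k}(z,\dotsc,z){:}/\sqrt{k!}$ and $H_{\theta,k}(g_1,\dotsc,g_k)$ have the same covariance.
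This proves the first claim.

For the second claim, substitute $z=T^{-1/2}\sum_{t\le T}g_t$, and expand $F_{\theta,k}(z)$ over $k$-tuples of indices.
The tuples of distinct indices contribute $(k!\binom Tk/T^k)^{1/2}$ times the degree-$k$ term of $Z_T$.
The other tuples contribute a vector orthogonal to this term.
So $F_{\theta,k}(z)$ and the degree-$k$ term of $Z_T$ have equal $L^2$ norms, and their correlation tends to one as $T\to\infty$.
For all large $T$, it follows that $\cW(Z_T,Z)\le\eta/4+\eta/4+\eta/2$.
\end{proof}

\section{Probability inequalities}
\label{sec:prob}

\paragraph{Gaussian vectors.}

\begin{lemma}[Gebelein's inequality; see Chapter 10 of \cite{janson}]
\label{lem:gebelein}
Let $u$ and $v$ be jointly Gaussian vectors, each with covariance at least $\eta^2I$.
For all square-integrable $\phi(u)$ and $\psi(v)$,
\[
  |\cov(\phi(u),\psi(v))| \ \le \ \eta^{-2}\|\cov(u,v)\|_{\mathrm{op}}\sqrt{\var\phi(u)\var\psi(v)} .
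\]
\end{lemma}

\begin{lemma}[Powers--St{\o}rmer inequality \cite{ps}]
\label{lem:ps}
For positive semidefinite $C$ and $C'$,
\[
  \cW(\Normal(0,C),\Normal(0,C'))^2 \ \le \ \|C^{1/2}-C'^{1/2}\|_F^2 \ \le \ \tr|C-C'| .
\]
\end{lemma}

\paragraph{Gaussian polynomials.}

\begin{lemma}
\label{lem:clt}
For all $r$, $K$, and $\eta>0$, there is $c_0$ such that the following holds.
Let each coordinate of $f\in\R^r$ be a multilinear polynomial in any number of i.i.d.\ $\Normal(0,1)$ variables, with terms of degrees $2,\dotsc,K$ only.
Let $\Delta(f)$ be the largest value of $\|h\|_{(p)}^2$, where $h$ is the symmetric coefficient tensor of the degree-$k$ part of a coordinate and $1\le p<k$.
Then
\[
  \cW\bigl(f,\Normal(0,\cov f)\bigr)^2 \ \le \ \eta^2\,\E\|f\|^2+c_0\,\Delta(f).
\]
\end{lemma}

\begin{proof}
The quantity $\|h\|_{(p)}^2$ is the norm of the $p$-th contraction of $h$ with itself.
We use the theorems of Nualart--Peccati~\cite{np} and Peccati--Tudor~\cite{pt}, in the following form (see Chapters 5 and 6 of \cite{npbook}).
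Consider a sequence of random vectors whose coordinates lie in Wiener chaoses of fixed orders $k\ge2$.
If the covariance matrices converge, and the contractions of orders $1,\dotsc,k-1$ of each coordinate tend to zero, then the vectors converge in distribution to the centered normal with the limiting covariance.

By homogeneity, assume $\E\|f\|^2=1$.
The left-hand side is then at most $2$.
If no $c_0$ works, there is a sequence with $\Delta(f)\to0$ along which the left-hand side exceeds $\eta^2$.
Pass to a subsequence along which the joint covariance of the homogeneous parts of all coordinates converges.
By the cited theorems, $f$ converges in distribution to $\Normal(0,C)$, where $C=\lim\cov f$.
Second moments converge as well, so the convergence holds in $\cW$.
Together with Lemma~\ref{lem:ps}, this is a contradiction.
\end{proof}

\paragraph{Averages with limited overlap.}

The following is a form of the variance drop lemma~\cite{mb}.

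\begin{lemma}
\label{lem:drop}
Let $\phi_1,\dotsc,\phi_m$ be functions of finitely many independent random variables, with $|\phi_i|\le\Lambda$.
If each variable affects at most $pm$ of the functions, then $\var(\frac1m\sum_i\phi_i)\le p\Lambda^2$.
\end{lemma}

\begin{proof}
Reveal the variables in a fixed order, and let $d_e\phi_i$ be the martingale increment of $\phi_i$ at variable $e$.
It is zero unless $e$ affects $\phi_i$.
By Cauchy--Schwarz,
\[
  \var\Bigl(\frac1m\sum_i\phi_i\Bigr)
  \ = \ \sum_e\E\Bigl(\frac1m\sum_id_e\phi_i\Bigr)^2
  \ \le \ \frac pm\sum_{e,i}\E(d_e\phi_i)^2
  \ = \ \frac pm\sum_i\var\phi_i . \qedhere
\]
\end{proof}

\section{Proof of the bounds on the threshold}
\label{sec:bounds-proof}

This section proves Theorem~\ref{thm:bounds}.

\paragraph{Positivity.}

If $\mu$ is not normal, take $\theta$ constant and $Z\sim\mu$.
All surrogates are normal, and the possibly degenerate normal distributions form a closed set under $\cW$.
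So $D_\mu(\theta,Z)>0$.

If $\mu=\Normal(m,C)$ with $C\ne0$, take $Z:=m+C^{1/2}g$ with $g\sim\Normal(0,I_r)$, and $\theta:=\ind{\|g\|>1}$.
Then $m_\theta=m$ and $C_\theta=s_\theta^2C$ with $0<s_0<s_1$.
Every linear functional of a surrogate is distributed as $a+bs_\theta G$ for some reals $a$ and $b$.
These distributions form a closed set, and those with $b\ne0$ have kurtosis greater than $3$.
Projecting onto a direction in which $\mu$ has positive variance shows that $D_\mu(\theta,Z)>0$.

\paragraph{Upper bounds.}

From here on, $r=1$ and $\mu$ has mean zero and variance one.
If $\E U^2=1$, then $\min_{b\ge0}\cW(bU,\mu)^2=1-\rho(U)^2$, attained at $b=\rho(U)\in[0,1]$.

For constant $\theta$ and $Z=Y$, the surrogates are the multiples of $G$.
So $\alpha(\mu)\le\rho(G)^2$.
For any coupling and any $x\ge0$,
\[
  \E[YG] \ \le \ x\kappa+\bigl(\E(|G|-x)_+^2\bigr)^{1/2} \ \le \ x\kappa+e^{-x^2/4}.
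\]
Taking $x=2\sqrt{\ln(1/\kappa)}$ gives the stated bound on $\rho(G)$.

For symmetric $\mu$, take $Z=Y$, and let $\theta$ be increasingly fine discretizations of $|Y|$.
Then $m_\theta=0$ and $s_\theta\to|Y|$ in $L^2$, so $\alpha(\mu)\le\rho(YG)^2$.
For normal $\mu$ this is less than one, since $YG$ is not normal.

\paragraph{Lower bounds.}

If $Z$ is replaced by a coupled $Y\sim\mu$, then $m_\theta+s_\theta G$ moves by at most $(\E(Z-Y)^2)^{1/2}$ in $L^2$.
Hence $\alpha(\mu)\ge\inf\rho(U)^2$, where the infimum is over mixtures $(\theta,Y)$ with $Y\sim\mu$, and $U:=m_\theta+s_\theta G$.
Note that $\E U^2=1$.

Given $\theta$, couple $G$ with $Y$ so that $|G|$ is independent of $Y$, and the sign of $G$ indicates on which side of its conditional median $Y$ lies.
Break ties so that the sign is uniform.
Let $a_\theta:=\E[|Y-m_\theta|\mid\theta]\le s_\theta$.
The mean absolute deviation about the median is at least $a_\theta/2$, so $\E[YG\mid\theta]\ge a_\theta/\sqrt{2\pi}$.
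Since $\kappa\le\E|m_\theta|+\E a_\theta$, Cauchy--Schwarz gives
\[
  \rho(U) \ \ge \ \E m_\theta^2+\frac{\E a_\theta^2}{\sqrt{2\pi}} \ \ge \ \frac{\kappa^2}{1+\sqrt{2\pi}} .
\]
As $(1+\sqrt{2\pi})^2<13$, this proves $\alpha(\mu)\ge\kappa^4/13$.

Finally, let $\mu=\Normal(0,1)$.
Let $I(p)$ be the standard normal density at its $p$-quantile.
We use the standard facts $II''=-1$ and $I(p)\ge2\sqrt{2/\pi}\,p(1-p)$.
If $F$ is the distribution function of $U$, and $U'$ is an independent copy, then
\[
  \rho(U) \ = \ \int I(F(x))\,dx \ \ge \ \sqrt{2/\pi}\int2F(x)(1-F(x))\,dx \ = \ \sqrt{2/\pi}\,\E|U-U'| .
\]

Next, $(a,b)\mapsto\E|a+bG|$ is the support function of the convex set with boundary $\{(2p-1,\pm2I(p)):p\in[0,1]\}$.
The function $(2p-1)^2+4I(p)^2$ has second derivative $8I'(p)^2\ge0$ and is symmetric about $1/2$, so it is at least $2/\pi$.
The set thus contains the centered disk of radius $\sqrt{2/\pi}$, and
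\[
  \E|a+bG| \ \ge \ \sqrt{2/\pi}\,\sqrt{a^2+b^2}.
\]

Let $(\theta',Y')$ be the independent copy of $(\theta,Y)$ that defines $U'$.
Given $(\theta,\theta')$, the difference $U-U'$ is normal and has the same second moment as $Y-Y'$.
Therefore
\[
  \E|U-U'| \ \ge \ \sqrt{2/\pi}\,\E|Y-Y'| \ = \ \sqrt{2/\pi}\cdot\frac{2}{\sqrt\pi}.
\]
So $\rho(U)\ge4/\pi^{3/2}$, and $\alpha(\mu)\ge16/\pi^3$. \hfill$\qed$

\end{document}
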